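# UNIQUENESS FOR THE IDENTIFICATION OF WHOLE-MUSCLE ACTIVITY IN ELECTROMYOGRAPHY WITH KNOWN ANATOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surface potentials do not determine a general bioelectric volume source. We show that propagation along muscle fibers can remove this ambiguity. The muscle is a continuum of curved fibers that end abruptly at two tendons. Fibers and conductivity are known, and analytic near the tendons. One complete contraction is recorded on an arbitrarily small open patch of skin. If the fibers at each point of the cross-section share one nonnegative drive and one junction position, the recording determines, at almost every active point, the drive as a function of time, the junction, and the entire distribution of conduction velocities. We also treat interleaved fiber populations with independent drives and known, distinct velocities, sharing a known analytic innervation surface near which the anatomy is analytic. Three such populations can always be separated, and four in general cannot. For off-center innervation, the numbers are five and six. The proofs continue the potential through the fiber ends and then apply a Carleman estimate.

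**Key words.** inverse source problems, silent sources, unique continuation, electromyography

**AMS subject classifications.** 35R30, 35B60, 92C55

## 1. Introduction.

A contracting muscle generates an electric potential on the skin, which is recorded in surface electromyography (sEMG). One would like to read from it which part of the muscle is active at which time, where the muscle is innervated, and how fast its fibers conduct. Is this information contained in the measurement at all? At a single time instant it is not, since an infinite-dimensional space of volume sources produces no potential on the skin.

Computational methods deal with this by regularization or by restricting the source. Van den Doel, Ascher and Pai [20, 21] compute regularized distributed sources, Liu et al. [14] image the innervation zone, and Mesin [15] fits a finite dictionary of propagating waveforms. A recent learning approach to motor unit parameters is [3]. Sproll and Schiela [18, 19] build the propagation of the action potential into the inverse problem. They represent a motor unit by one fiber and recover its trajectory numerically by least squares. Their work suggests that propagation is the structure that makes identification possible, but it does not address uniqueness.

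Classical uniqueness theorems for elliptic source problems concern, e.g., finitely many point sources [7] or sources with one unknown factor that is independent of one variable [6, 12]. Results on moving sources such as [10] concern radiating waves rather than quasi-static fields. Cummins, Dorfman and Perkel [5] estimate the velocity distribution of a nerve without knowing the waveform, in a convolution model that does not resolve the cross-section. We are not aware of a uniqueness theorem for a muscle whose active fibers fill a volume.

We prove two such theorems. Both assume known fibers with abrupt ends, a known conductivity, and a complete recording on an open patch of skin.

In the first, Theorem 4.1, each point of the cross-section carries an unknown nonnegative drive, an unknown junction position, and an unknown distribution of velocities, with no smoothness across the fibers. All three are determined if the anatomy is analytic near the fiber ends. The junctions may also be scattered, provided that the shape of the scatter or the shape of the drive is known. Analyticity is not needed if the velocities are known. For sufficiently regular activities, it can be replaced by a generic smooth conductivity.

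The second, Theorem 4.2, concerns interleaved populations with independent drives and known, distinct velocities. Here the innervation surface is known and analytic, and the anatomy is analytic near it as well. Then three populations can be separated, and five if no fiber is innervated at its midpoint. Both numbers are optimal.

The final step of our proof is the method of Bukhgeim and Klibanov [4, 13]. The closest application we know is that of Imanuvilov, Kian and Yamamoto [11], who determine one source factor of a parabolic equation in a cylinder by reflecting the solution at the base. Reflection is not available here: the fibers meet the tendon obliquely, and the flux through the tendon is a second unknown. Our replacement is the observation that, next to inactive fibers, the potential continues through the tendon without any boundary condition (Lemma 3.3).

The paper is structured as follows. Section 2 introduces the model. Section 3 shows that a silent current cannot be controlled by its jumps. Section 4 derives the uniqueness theorems, and Section 5 shows their limits by examples.

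## 2. The Identification Problem.

We extend the single-fiber model of [18, 19] to a continuum of fibers and then describe the currents that the measurement cannot see.

### 2.1. Mathematical Setting.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with a bounded, symmetric, uniformly positive definite conductivity $\sigma$. The skin $\partial\Omega_S$ is a nonempty open part of $\partial\Omega$, and $\sigma_S>0$. The potential $\Phi(t)\in H^1(\Omega)$ solves

$$\int_\Omega\sigma\nabla\Phi(t)\cdot\nabla v+\int_{\partial\Omega_S}\sigma_S\Phi(t)v=\rho(t)(v)\quad\forall v\in H^1(\Omega).\tag{2.1}$$

The *measurement* is the restriction of $\Phi$ to $\Gamma\times(0,\infty)$, where $\Gamma\subset\partial\Omega_S$ is open and nonempty.

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain and $R:=D\times(-1,1)$, with points $x=(a,s)=(a_1,a_2,s)$. Let $u$ be a $C^2$-diffeomorphism from a neighborhood of $\overline R$ onto an open subset of $\Omega$. The muscle is $\Omega_M:=u(R)$, and its fibers are the curves $u(a,\cdot)$. We call $\overline D\times\{\pm1\}$ the *end faces*.

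Let $V(a,s,t)$ be the membrane potential relative to rest, weighted with the axial conductance of the fibers at $a$. The axial *current* and the source are

$$j:=-\partial_sV,\qquad\rho(t)(v):=\int_Rj(x,t)\,\partial_s(v\circ u)(x)\,\mathrm dx.\tag{2.2}$$

A fiber with its neuro-muscular junction at $s=z$ and *slowness* $\lambda>0$ carries a membrane potential of the form $g(t-\lambda|s-z|)$. If $s$ is proportional to arc length, the conduction velocity is the constant $|\partial_su|/\lambda$. Integration by parts in (2.2) gives the usual propagating sources, together with stationary sources at the junction and the fiber ends, cf. [8, 18].

A *drive* is a function $g:D\times\mathbb R\to\mathbb R$ that vanishes for $t<0$ and satisfies $e^{\kappa t}g,\ e^{\kappa t}\partial_tg\in L^2(D\times\mathbb R)$ for some $\kappa>0$. It contains the fiber density, the waveform, and all firing times.

**DEFINITION 2.1.** *An* activity *$(g,\mu,\pi)$ consists of a drive $g\ge0$ and measurable families $(\mu_a)_{a\in D}$, $(\pi_a)_{a\in D}$ of probability measures, supported in compact subsets of $(0,\infty)$ and $(-1,1)$, respectively, that do not depend on $a$. It generates*

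$$V(a,s,t)=\iint g(a,t-\lambda|s-z|)\,\mathrm d\mu_a(\lambda)\,\mathrm d\pi_a(z).\tag{2.3}$$

*A point $a$ is* active *if $g(a,\cdot)\neq0$. Two activities are* equal *if their drives agree and their measures agree at almost every active point. An activity has* sharp junctions *if every $\pi_a$ is a Dirac measure.*

We will use the theorem of [2]: a solution of $\operatorname{div}(A\nabla w)=0$ on a connected open set, with $A$ Lipschitz and positive definite, is zero if it vanishes on a nonempty open subset.

Throughout, we assume that $\sigma$ is Lipschitz on $\Omega_M$ and that the surrounding tissue allows unique continuation from $\Gamma$. This means that a solution of (2.1) whose source is supported in $\overline\Omega_M$ and which vanishes on $\Gamma$ vanishes outside $\overline\Omega_M$. The assumption holds for finitely many connected tissues with Lipschitz conductivities, each reachable from $\Gamma$ through Lipschitz interfaces outside the muscle. Indeed, one extends the solution by zero across one interface after the other and applies [2].

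### 2.2. Silent Currents.

In fiber coordinates, the conductivity becomes

$$A:=|\det u'|\,(u')^{-1}(\sigma\circ u)(u')^{-T}.$$

We say that $A$ is *analytic near* a compact set $\Sigma\subset\overline R$ if, near $\Sigma$, it is the restriction of a real-analytic field defined in a neighborhood of $\Sigma$ in $\mathbb R^3$. This permits $\sigma$ to jump at the boundary of the muscle.

We call $j\in L^2(R)$ *silent* if there is $w\in H_0^1(R)$ with

$$\int_RA\nabla w\cdot\nabla v=\int_Rj\,\partial_sv\quad\forall v\in H^1(R).\tag{2.4}$$

We always extend $w$ and $j$ by zero. Then $\operatorname{div}(A\nabla w)=\partial_sj$ holds across $\partial R$ for every extension of $A$.

**LEMMA 2.2.** *A current $j\in L^2(R)$ is silent if and only if its potential vanishes on $\Gamma$. The silent currents form a closed subspace of $L^2(R)$.*

*Proof.* If $\Phi=0$ on $\Gamma$, then $\Phi=0$ outside the muscle, and $w=\Phi\circ u$ satisfies (2.4). Conversely, given (2.4), the zero extension of $w\circ u^{-1}$ is the solution of (2.1). Testing with $v=w$ gives $\|\nabla w\|_{L^2}\le C\|j\|_{L^2}$, which implies closedness. ∎

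Thus, if two measurements agree, the difference of the currents is silent at almost every time, and so are its weighted time integrals.

## 3. Analytic Framework.

The time integrals we will use are piecewise analytic along each fiber, but only square integrable across the fibers. This section studies silent currents of this kind.

We write $L:=\operatorname{div}A\nabla$ and $Q_\delta:=(-\delta,\delta)^3$. All coefficient fields are real, symmetric and positive definite. A measurable function $f(a,s)$ is *fiberwise holomorphic* with radius $r$ if $f(a,\cdot)$ is holomorphic in the complex disc $|s|<r$ for almost every $a$, and $\sup_{|s|<r}|f(\cdot,s)|\in L^2$.

### 3.1. Continuation along the Fibers.

We start with two lemmas of a classical nature. The first uses the parameter trick of Angenent [1].

**LEMMA 3.1.** *Let $A$ be analytic and $f$ be fiberwise holomorphic near $0$. Then $Lw_0=f$ has a solution on some cube $Q_\delta$ with*

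$$\|\partial_s^kw_0\|_{H^2(Q_\delta)}\le C^{k+1}k!\quad\forall k\ge0.\tag{3.1}$$

*Proof.* Let $B$ be a small ball around $0$, and let $w_0\in H^2(B)\cap H_0^1(B)$ solve $Lw_0=f$. Choose $\chi\in C_c^\infty(B)$ with $\chi=1$ near $\overline Q_\delta$. For small real $\zeta$, the map $T_\zeta(x):=x+\zeta\chi(x)e_3$ is a diffeomorphism of $B$. The function $w_\zeta:=w_0\circ T_\zeta$ solves

$$\operatorname{div}(A_\zeta\nabla w_\zeta)=(\det T_\zeta')\,f\circ T_\zeta,\qquad A_\zeta:=(\det T_\zeta')(T_\zeta')^{-1}(A\circ T_\zeta)(T_\zeta')^{-T}.$$

The coefficient and the right-hand side extend holomorphically to small complex $\zeta$, with values in $C^1(\overline B)$ and $L^2(B)$. At $\zeta=0$, the operator is an isomorphism $H^2\cap H_0^1\to L^2$. Hence $\zeta\mapsto w_\zeta\in H^2(B)$ extends holomorphically, too. On $Q_\delta$ we have $w_\zeta(a,s)=w_0(a,s+\zeta)$, so Cauchy's estimates give (3.1). ∎

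The second is a form of the Bernstein–Hartogs principle for separately analytic functions, cf. [17].

**LEMMA 3.2.** *Let $I\subset\mathbb R$ and $E\subset(0,r)$ be nondegenerate compact intervals, and let $\psi:\{|s|<r\}\to L^2(I)$ be holomorphic. Assume that $\psi$ agrees on $I\times E$ with a function that is real-analytic near $I\times E$. Then, for small $|s|$, $\psi$ agrees with a function that is holomorphic in both variables near $I\times\{0\}$.*

*Proof.* Expand $\psi(s)=\sum_nc_n(s)p_n$ in the orthonormal Legendre polynomials of $I$. The $c_n$ are holomorphic and uniformly bounded on a slightly smaller disc that contains $E$. By Bernstein's theorem on polynomial approximation of analytic functions, $|c_n|\le Cq^n$ on $E$ for some $q<1$.

We apply the two-constants theorem [16] to this disc with $E$ removed. It gives $|c_n(s)|\le Cq^{\theta n}$ for $s$ near $0$, where $\theta>0$ is a lower bound for the harmonic measure of $E$ there. On a sufficiently thin complex neighborhood of $I$ we have $|p_n|\le Cq^{-\theta n/2}$. Thus the series converges uniformly on a complex neighborhood of $I\times\{0\}$. ∎

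Solutions in a half space are in general singular at its boundary. The next lemma excludes singular behavior in $s$ next to a region where the solution vanishes.

**LEMMA 3.3.** *Let $A$ and $f$ be as in Lemma 3.1. Let $w\in H^1(Q_r\cap\{s>0\})$ solve $Lw=f$ and vanish for $a_1<0$. Then on some cube $Q_\delta$ there is a function $W$ with $\partial_s^kW\in H^2(Q_\delta)$ for all $k$, such that*

$$LW=f,\qquad W=w\ \text{ for }s>0,\qquad W=0\ \text{ for }a_1<0.$$

*Proof.* Take $w_0$ from Lemma 3.1. For $s>0$, the function $h:=w_0-w$ solves $Lh=0$ and is therefore real-analytic.

Let $\psi_0,\psi_1$ be the traces of $w_0$ and $\partial_{a_1}w_0$ on $\{a_1=0\}$. By (3.1), the trace theorem, and the Sobolev embedding in $s$,

$$\sup_s\|\partial_s^k\psi_i(\cdot,s)\|_{L^2}\le C^{k+1}k!.$$

So the $\psi_i$ are holomorphic in $s$ near $0$, with values in $L^2$. For $s>0$ they are the Cauchy data of $h$, because $h=w_0$ for $a_1<0$. Hence they are jointly analytic in $(a_2,s)$ for $s>0$. By Lemma 3.2, they are jointly analytic near the origin.

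The Cauchy–Kovalevskaya theorem now gives an analytic solution of $L\tilde h=0$ near $0$ with these Cauchy data. By its uniqueness statement, $\tilde h=h$ near the points $(0,0,s)$ with small $s>0$. By analyticity, $\tilde h=h$ on the upper half of a small cube.

Set $W:=w_0-\tilde h$. Only the last property remains to be checked. The map $s\mapsto W(\cdot,s)\in L^2$ is real-analytic, and its restriction to $\{a_1<0\}$ vanishes for $s>0$. Hence this restriction vanishes for all $s$. ∎

### 3.2. Unique Continuation across the Fibers.

Once the solution is continued, we can follow Bukhgeim and Klibanov [4, 13]. We use the weight

$$\phi(x):=-a_1+\Lambda a_1^2-a_2^2-s^2$$

and the rescaled operators $L^\varepsilon:=\operatorname{div}A(\varepsilon x)\nabla$. The following Carleman estimate is standard, cf. [9, Chapter VIII]. We prove it to show that the constants are uniform in $\varepsilon$. Unmarked norms are $L^2$-norms.

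**LEMMA 3.4.** *Let $A$ be smooth near $0$ with $cI\le A\le c^{-1}I$. There are $\Lambda,\delta>0$ with $\Lambda\delta\le\frac12$, depending only on $c$, and $C_0,\tau_0,\varepsilon_0>0$, such that*

$$\sum_{|\alpha|\le2}\tau^{3-2|\alpha|}\|e^{\tau\phi}\partial^\alpha v\|^2\le C_0\|e^{\tau\phi}L^\varepsilon v\|^2\tag{3.2}$$

*for $\tau\ge\tau_0$, $0<\varepsilon\le\varepsilon_0$, and all $v\in H^2$ with compact support in $Q_\delta$.*

*Proof.* We may assume that $v$ is smooth and real, and we write $A$ for $A(\varepsilon\,\cdot)$. Given $\Lambda$, choose $\delta\le1/(2\Lambda)$ such that $|\nabla\phi+e_1|\le c^2/2$ on $Q_\delta$. Then $X:=A\nabla\phi$ satisfies $|X_1|\ge c/2$ and $|X|\le2/c$.

With $y:=e^{\tau\phi}v$, we have $e^{\tau\phi}L^\varepsilon v=Sy+Ny$, where

$$Sy:=L^\varepsilon y+\tau^2(X\cdot\nabla\phi)y,\qquad Ny:=-\tau(2X\cdot\nabla y+y\operatorname{div}X).$$

Since $\phi$ is quadratic, integration by parts gives, for $\tau\ge1$,

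$$2\langle Sy,Ny\rangle=4\tau\int\phi''(A\nabla y,A\nabla y)+4\tau^3\int\phi''(X,X)y^2+\mathcal R.$$

Every term of $\mathcal R$ contains a derivative of $A$, so $|\mathcal R|\le C_\Lambda\varepsilon(\tau\|\nabla y\|^2+\tau^3\|y\|^2)$. Moreover, $\phi''(\xi,\xi)\ge2\Lambda\xi_1^2-2|\xi|^2$. For $\varepsilon\le1/C_\Lambda$, we obtain

$$2\langle Sy,Ny\rangle\ge(2c^2\Lambda-C_1)\tau^3\|y\|^2-C_1\tau\|\nabla y\|^2.$$

Testing $Sy$ with $y$ yields

$$\tau\|\nabla y\|^2\le C_2(\tau^3\|y\|^2+\tau^{-1}\|Sy\|^2).$$

Here $C_1$ and $C_2$ depend only on $c$. We fix $\Lambda$ with $2c^2\Lambda>C_1+C_1C_2$. For large $\tau$ it follows that

$$\|Sy\|^2+\tau^3\|y\|^2+\tau\|\nabla y\|^2\le C\|Sy+Ny\|^2.$$

The elliptic $H^2$-estimate gives $\|\nabla^2y\|\le C(\|Sy\|+\tau^2\|y\|+\|\nabla y\|)$, uniformly in $\varepsilon$. Expressing the derivatives of $v$ through those of $y$ proves (3.2). ∎

For $F\ge0$, we set $\mathcal IF(a,s):=\left|\int_0^sF(a,s')\,\mathrm ds'\right|$, and we define

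$$\mathcal Mv:=|v|+|\nabla v|+\mathcal I\big(|\nabla v|+|\nabla^2v|\big).$$

**LEMMA 3.5.** *Let $L_1,\dots,L_n$ have smooth coefficients near $0$. Let $v_1,\dots,v_n\in H^2(Q_r)$ vanish for $a_1<0$ and satisfy $|L_iv_i|\le C\sum_l\mathcal Mv_l$ for all $i$. Then all $v_i$ vanish near $0$.*

*Proof.* We replace $v_i$ by $v_i(\varepsilon\,\cdot)$. The inequalities become $|L_i^\varepsilon v_i|\le C\varepsilon\sum_l\mathcal Mv_l$. We use Lemma 3.4 with the same $\phi$ and $\delta$ for all $i$.

On $Q_\delta\cap\{a_1\ge0\}$ we have $\phi\le-a_1/2-a_2^2-s^2$. Thus, for small $\eta>0$, the part of this set where $\phi\ge-2\eta$ is compact in $Q_\delta$. Let $\chi$ be smooth, equal to $1$ where $\phi\ge-\eta$ and to $0$ where $\phi\le-2\eta$. Then (3.2) applies to $\chi v_i$.

Put $G:=\{x\in Q_\delta:a_1>0,\ \phi>-\eta\}$. Each line $a=\mathrm{const}$ that meets $G$ does so in an interval $(-b,b)$. By the Cauchy–Schwarz inequality and Fubini's theorem,

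$$\int_0^be^{-2\tau s^2}(\mathcal IF)^2\,\mathrm ds\le\int_0^bse^{-2\tau s^2}\int_0^sF^2\,\mathrm ds'\,\mathrm ds\le\frac1{4\tau}\int_0^be^{-2\tau s^2}F^2\,\mathrm ds,$$

and likewise on $(-b,0)$. Let

$$E(\tau):=\sum_i\sum_{|\alpha|\le2}\tau^{3-2|\alpha|}\|e^{\tau\phi}\partial^\alpha v_i\|_{L^2(G)}^2.$$

Then $\|e^{\tau\phi}\mathcal Mv_l\|^2_{L^2(G)}\le CE(\tau)$. Almost everywhere outside $G$, either $a_1<0$ or $\phi\le-\eta$. Hence (3.2) implies

$$E(\tau)\le C\varepsilon^2E(\tau)+C_\varepsilon e^{-2\tau\eta},$$

with $C$ independent of $\varepsilon$ and $\tau$, and $C_\varepsilon$ independent of $\tau$. Fix $\varepsilon$ with $C\varepsilon^2\le\frac12$. Since $\phi>-\eta$ on $G$, we get $\tau^3\|v_i\|_{L^2(G)}^2\le2C_\varepsilon$ for all large $\tau$. So $v_i=0$ on $G$. ∎

### 3.3. Jumps of Silent Currents.

The main result of this section is the following.

**THEOREM 3.6.** *Let $z_1,\dots,z_n:\overline D\to[-1,1]$ extend analytically to a neighborhood of $\overline D$, and let $A$ be analytic near their graphs. Let $j$ be silent, and assume that*

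$$j(a,z_i(a)+s)=f_i^\pm(a,s)\quad\text{for }0<\pm s<r,$$

*where the $f_i^\pm$ are fiberwise holomorphic with radius $r$. Define*

$$d_i:=f_i^+-f_i^-,\qquad J(a):=\sum_{i=1}^n\big(|d_i(a,0)|+|\partial_sd_i(a,0)|\big).$$

*If there is a constant $C$ such that*

$$\sup_{|s|<r}|f_i^\pm(a,s)|\le CJ(a)\quad\text{for all }i\text{ and almost every }a,\tag{3.3}$$

*then $J=0$.*

*Proof.* Suppose not. Choose a point of the essential support of $J$ at which $a_1$ is minimal. After a translation, this point is $a=0$.

The substitution $(a,s)\mapsto(a,z_i(a)+s)$ has determinant one and preserves $\partial_s$. It turns the function $w$ of (2.4) into $w_i\in H^1(U\times(-r,r))$, where $U$ is a neighborhood of $\overline D$. After shrinking $U$ and $r$, the function $w_i$ solves an equation of the same form, with an operator $L_i$ whose coefficient $A_i$ is analytic.

By (3.3), $L_iw_i=0$ for $a_1<0$, so $w_i$ is analytic there. Every component of $U\cap\{a_1<0\}$ contains points outside $\overline D$, as one sees by moving in the direction $-e_1$. Above such points $w_i$ vanishes. Hence $w_i=0$ for $a_1<0$.

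We apply Lemma 3.3 to the restrictions of $w_i$ to $s>0$ and, after a reflection, to $s<0$. This gives continuations $W_i^\pm$ with $L_iW_i^\pm=\partial_sf_i^\pm$ near $0$. Set

$$W_i:=W_i^+-W_i^-,\qquad v_i:=\partial_sW_i\in H^2.$$

Both vanish for $a_1<0$, and $L_iW_i=\partial_sd_i$.

Since $w_i\in H^1$, we have $W_i=0$ on $\{s=0\}$. Integrating the weak equation by parts on both sides of this plane gives $(A_i\nabla W_i)\cdot e_3=d_i$ there, that is,

$$d_i(a,0)=(A_i)_{33}(a,0)\,v_i(a,0).$$

Next, we evaluate $\partial_sd_i=L_iW_i$ at $s=0$. This is possible because $s\mapsto W_i(\cdot,s)$ is smooth with values in $H^2$. All pure $a$-derivatives of $W_i$ vanish at $s=0$, so only $v_i$ and $\nabla v_i$ remain. Together with the fundamental theorem of calculus in $s$, we obtain near $0$

$$J(a)\le C\sum_l\big(|v_l|+|\nabla v_l|\big)(a,0)\le C\sum_l\mathcal Mv_l(a,s).\tag{3.4}$$

Differentiating the equation for $W_i$ gives

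$$L_iv_i=\partial_s^2d_i-\operatorname{div}\big((\partial_sA_i)\nabla W_i\big).$$

The first term is bounded by $CJ(a)$, by (3.3) and Cauchy's estimates. The second is bounded by $C\mathcal Mv_i$, because $W_i=\int_0^sv_i\,\mathrm ds'$. In view of (3.4), Lemma 3.5 applies, and the $v_i$ vanish near $0$. Then (3.4) gives $J=0$ near $a=0$, a contradiction. ∎

## 4. Identification of the Activity.

We now choose time integrals of the current that satisfy (3.3). For activities we use moments in time, and for interleaved populations the Laplace transform.

### 4.1. Drive, Junctions and Velocities.

An activity contains infinitely many unknown numbers at each point of the cross-section. However, each moment in time brings in only three new ones, so we can proceed by induction.

**THEOREM 4.1.** *Let the activities $(g,\mu,\pi)$ and $(\tilde g,\tilde\mu,\tilde\pi)$ produce the same measurement. Assume:*

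(a) *$A$ is analytic near both end faces, or $\mu_a=\tilde\mu_a$ for almost every $a$.*

(b) *At almost every $a$ that is active for both, $\tilde\pi_a$ is a translate of $\pi_a$, or $\tilde g(a,\cdot)$ is a multiple of a translate of $g(a,\cdot)$.*

*Then the activities are equal. Condition (b) always holds if both have sharp junctions.*

*Proof.* With $\bar\lambda(a):=\int\lambda\,\mathrm d\mu_a$, we define

$$\gamma_k:=\bar\lambda\int t^kg\,\mathrm dt,\qquad n_k:=\bar\lambda^{-1}\int\lambda^{k+1}\,\mathrm d\mu_a,\qquad q_k:=\int z^k\,\mathrm d\pi_a,$$

and the polynomials $P_k^\pm(a,s):=\int(\pm(s-z))^k\,\mathrm d\pi_a(z)$. A tilde marks the quantities of the second activity. Choose $r>0$ such that all junctions lie in $[-1+r,1-r]$.

Let $j_k:=-\frac1{k+1}\int t^{k+1}j\,\mathrm dt$. By Lemma 2.2, $j_k-\tilde j_k$ is silent. From (2.3),

$$j=\iint\lambda\operatorname{sgn}(s-z)\,\partial_tg(a,t-\lambda|s-z|)\,\mathrm d\mu_a\,\mathrm d\pi_a.$$

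Integration by parts in $t$ and the binomial formula yield

$$\pm j_k=\sum_{l=0}^k\binom kl\gamma_{k-l}\,n_l\,P_l^\pm\qquad\text{for }1-r<\pm s<1.\tag{4.1}$$

*Currents that are constant near an end.* Suppose that a silent current equals $\alpha(a)$ for $1-r<s<1$. With a Lipschitz extension of $A$, the function $w$ of (2.4) solves $Lw=0$ in $\mathbb R^2\times(1-r,1)$ and vanishes for $a\notin\overline D$. By [2], it vanishes in this slab. Then (2.4) gives $\int_D\alpha\,v(\cdot,1)=0$ for all $v$ supported in $s>1-r$, so $\alpha=0$. The same holds at the other end.

*Order zero.* For $k=0$, this observation and (4.1) give $\gamma_0=\tilde\gamma_0=:m$. The drives are nonnegative, so both active sets equal $\{m>0\}$. Outside this set both currents vanish.

*Induction step.* Let $k\ge1$, and assume that $\gamma_l,n_l,q_l$ agree with their counterparts on the active set for $l<k$. Then the terms with $0<l<k$ in (4.1) cancel, and

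$$\pm(j_k-\tilde j_k)=\alpha^\pm(a)+\beta(a)P_k^\pm(a,s)\qquad\text{for }1-r<\pm s<1,$$

where

$$\beta:=m(n_k-\tilde n_k),\qquad\alpha^\pm:=\gamma_k-\tilde\gamma_k+(\mp1)^km\tilde n_k(q_k-\tilde q_k).$$

We claim that $\beta=\alpha^\pm=0$. If $\mu=\tilde\mu$, then $\beta=0$, and the observation above applies. Otherwise, we use Theorem 3.6 at each end separately, with $n=1$ and $z_1\equiv\pm1$. The current vanishes beyond the end, so

$$J=|\alpha^\pm+\beta P_k^\pm(a,\pm1)|+|\beta|\,|\partial_sP_k^\pm(a,\pm1)|.$$

Since $|\partial_sP_k^\pm(a,\pm1)|\ge kr^{k-1}$, we have $|\alpha^\pm|+|\beta|\le C_kJ$. This gives (3.3). Hence $J=0$, which proves the claim.

On the active set, we now have $n_k=\tilde n_k$ and, for both signs,

$$\gamma_k-\tilde\gamma_k+(\mp1)^km\,n_k(q_k-\tilde q_k)=0.\tag{4.2}$$

If $k$ is odd, both differences vanish because $mn_k>0$. If $k$ is even, we already know that $\gamma_0$, $\gamma_1$ and $q_1$ agree. So (b) implies, at almost every active point, that $\pi_a=\tilde\pi_a$ or that the two weighted drives $\bar\lambda g(a,\cdot)$ coincide. Thus one difference in (4.2) vanishes, and so does the other. This completes the induction.

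*Conclusion.* Compactly supported measures are determined by their moments. Hence $\pi_a$ and $\bar\lambda^{-1}\lambda\,\mathrm d\mu_a$ are the same for both activities. Dividing the latter by $\lambda$ and normalizing recovers $\mu_a$, and therefore $\bar\lambda$. Finally, the Fourier transform of $(g-\tilde g)(a,\cdot)$ is holomorphic in a strip, and all its derivatives vanish at $0$. So $g=\tilde g$. ∎

### 4.2. Interleaved Populations.

In (2.3), all fibers at one point share their drive. We now give up this requirement and consider

$$V(a,s,t)=\sum_{i=1}^Ng_i\big(a,t-\lambda_i(a)|s-z(a)|\big).\tag{4.3}$$

The $g_i$ are drives of arbitrary sign. The $\lambda_i$ are measurable, with values in a compact subset of $(0,\infty)$.

**THEOREM 4.2.** *Let $z:\overline D\to(-1,1)$ extend analytically to a neighborhood of $\overline D$. Let $A$ be analytic near the graph of $z$ and near both end faces. Assume that $N\le3$, or that $N\le5$ and $z$ has no zero in $\overline D$. If the measurement of (4.3) vanishes, then for almost every $a$,*

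$$\sum_{i:\,\lambda_i(a)=\lambda}g_i(a,\cdot)=0\quad\text{for every }\lambda.$$

*Proof.* Fix $p>0$, and let $\hat g_i(a,p)$ denote the Laplace transform in time. The current

$$\int_0^\infty e^{-pt}j\,\mathrm dt=\operatorname{sgn}(s-z)\,\psi(a,|s-z|),\qquad\psi(a,\ell):=\sum_ip\lambda_i\,\hat g_i(a,p)\,e^{-p\lambda_i\ell},$$

is silent. For each $a$, the function $\psi$ solves

$$\prod_{i=1}^N(\partial_\ell+p\lambda_i)\psi=0.\tag{4.4}$$

Let $\xi(a):=(\partial_\ell^k\psi(a,0))_{0\le k<N}$, so that $\xi\in L^2(D)$. The coefficients of (4.4) are bounded. Hence $|\psi(a,\ell)|\le C|\xi(a)|$ for complex $|\ell|\le3$.

We use Theorem 3.6 with the graphs of $1$, $-1$ and $z$. With $\ell_\pm:=1\mp z(a)$, the jumps add up to

$$J(a)=2|\psi(a,0)|+\sum_\pm\big(|\psi(a,\ell_\pm)|+|\partial_\ell\psi(a,\ell_\pm)|\big).$$

A nonzero real solution of (4.4) has at most $N-1$ real zeros, counted with multiplicity. This follows by induction on $N$ from Rolle's theorem applied to $e^{p\lambda_N\ell}\psi$, and it includes the case of coinciding $\lambda_i$. If $J(a)=0$, there are at least three zeros, and at least five if $z(a)\ne0$.

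Thus the linear map from $\xi$ to the five values appearing in $J$ is injective. It depends continuously on $(\lambda_1,\dots,\lambda_N,z)$, and it is injective on a compact set containing all values of these parameters. Therefore $|\xi(a)|\le CJ(a)$, which gives (3.3).

It follows that $\psi(a,\cdot)=0$ for almost every $a$, simultaneously for all rational $p>0$. Exponentials with distinct exponents are linearly independent, and the Laplace transform is injective. This proves the assertion. ∎

We apply the theorem to the difference of two states with the same $z$. If the slownesses are known and pairwise distinct almost everywhere, the measurement determines three independent drives, and five for off-center innervation. If the slownesses are unknown, the number of terms doubles. For off-center innervation, the measurement therefore still determines two populations together with their velocities. This holds at each point up to relabeling, merging populations of equal velocity, and discarding inactive ones.

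### 4.3. Smooth Conductivities.

In Theorem 4.1, analyticity is used only to identify the velocities. On sufficiently regular activities, a Baire argument replaces it by a generic condition.

**COROLLARY 4.3.** *Let $u$ be smooth, and fix $\sigma$ outside the muscle. Let $\mathcal C$ be a class of activities with sharp junctions whose currents form a countable union of compact subsets of $L^2(R\times(0,\infty))$. Then the measurement is injective on $\mathcal C$ for a dense $G_\delta$-set of conductivities in $C^\infty(\overline\Omega_M)$.*

*Proof.* The nonzero differences of currents from $\mathcal C$ form a countable union of compact sets $\mathcal K_n$. Let $\mathcal U_n$ be the set of conductivities for which no element of $\mathcal K_n$ has zero measurement. This set is open, since the measurement depends continuously on $(\sigma,j)$. By Theorem 4.1, it contains all $\sigma$ for which $A$ is a polynomial, so it is dense.

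By Baire's theorem, $\bigcap_n\mathcal U_n$ is dense. For $\sigma$ in this set, equal measurements imply equal currents. Equal currents imply equal activities, by Theorem 4.1 applied with any analytic $A$. ∎

By the Arzelà–Ascoli theorem, one admissible class is given by the drives of class $C^{1,1}$ with finite duration, Lipschitz junction positions, and velocity distributions with a density that is Lipschitz in $(a,\lambda)$.

## 5. Examples.

We show that the numbers in Theorem 4.2 are optimal, that condition (b) of Theorem 4.1 cannot be omitted, and that the course of the fibers cannot in general be identified. In all examples, $D$ is the unit disc, $\Omega_M=R$, and $\sigma=I$ in the muscle.

### 5.1. One Population Too Many.

Let $u$ be the identity and $z$ be constant. Take $N=4$ if $z=0$ and $N=6$ otherwise, with any distinct constants $\lambda_i>0$. We look for $\psi_i\in C_c^\infty(0,\infty)$, not all zero, such that

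$$\sum_i\lambda_i\psi_i(t)=0,\qquad\sum_i\lambda_i\psi_i(t-\lambda_i\ell_\pm)=0,\qquad\sum_i\lambda_i^2\psi_i(t-\lambda_i\ell_\pm)=0.\tag{5.1}$$

These are $N-1$ linear equations, since $\ell_+=\ell_-$ for $z=0$. Their coefficients lie in the integral domain of finite linear combinations of time delays, so the system has a nonzero solution in this ring. Applying its components to one nonzero function in $C_c^\infty(0,\infty)$ gives the $\psi_i$.

Put $\Psi(\ell,t):=\sum_i\psi_i(t-\lambda_i\ell)$, and choose $\varphi\in C_c^\infty(D)$ with $\int\varphi\ne0$. Define

$$w:=\varphi(a)\,\partial_\ell^2\Psi(|s-z|,t),\qquad V:=-w-\Delta\varphi(a)\,\Psi(|s-z|,t).$$

Then $V$ has the form (4.3) with $g_i=-\lambda_i^2\varphi\psi_i''-\psi_i\Delta\varphi$. Integration over $D$ shows that these drives are not all zero.

By (5.1), $w\in H_0^1(R)$, and $b:=\partial_s[\Psi(|s-z|,t)]$ lies in $H_0^1(-1,1)$ with $\varphi\,\partial_sb=w$. Since $j=\partial_sw+b\Delta\varphi$, integration by parts gives

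$$\int_Rj\,\partial_sv=\int_R\partial_sw\,\partial_sv-\int_R(\Delta_aw)\,v=\int_R\nabla w\cdot\nabla v.$$

Thus $j$ is silent at all times. The positive parts and the negative parts of the $g_i$ are two different families of nonnegative drives with the same measurement.

### 5.2. Scatter in Space and Scatter in Time.

Let $u$ rotate $x$ about the $s$-axis by an angle that depends smoothly on $|x|$. The angle is half a turn for $|x|\le0.3$ and zero for $|x|\ge0.4$. Then $A=I$ near the end faces.

Choose smooth radial functions $\theta_1,\theta_2\ge0$, supported in $\{|x|\le0.2\}$ and $\{0.5\le|x|\le0.6\}$, with $\int a_1^2\theta_1=\int a_1^2\theta_2>0$. Set $f:=a_1(\theta_2-\theta_1)$. If $H$ is harmonic near $\{|x|\le0.6\}$, expansion in spherical harmonics gives

$$\int a_1\theta_iH=\partial_{a_1}H(0)\int a_1^2\theta_i,$$

and hence $\int fH=0$. So the Newtonian potential $F$ with $\Delta F=f$ vanishes for $|x|>0.6$.

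Put $\theta:=\theta_1+\theta_2$ and $m(a):=\int\theta(a,s)\,\mathrm ds$. Let $\psi\in C_c^\infty(1,2)$ be nonnegative and nonzero. For a function of one variable, let $T$ denote the average of its translates by $\pm h$, where $h:=0.05$. Where $m(a)>0$, we consider two choices of $(g(a,\cdot),\pi_a)$:

$$\Big(|a_1|m\,T\psi,\ \frac{\theta(a,\cdot)}m\,\mathrm dz\Big)\qquad\text{and}\qquad\Big(|a_1|m\,\psi,\ \frac{T\theta(a,\cdot)}m\,\mathrm dz\Big).$$

One activity uses the first choice for $a_1>0$ and the second for $a_1<0$. The other does the opposite. Both have slowness $1$ and are inactive where $m=0$.

With $*$ denoting convolution in $s$, we obtain $V-\tilde V=K*(a_1\theta)$, where

$$K(s,t):=(T\psi)(t-|s|)-\tfrac12\sum_\pm\psi(t-|s\pm h|).$$

The kernel vanishes for $|s|\ge h$. So $V-\tilde V$ is supported where $u$ is the half turn or the identity, and $(V-\tilde V)\circ u^{-1}=K*f$. The sources therefore differ by $\partial_s^2(K*f)$, and the potentials differ by $-\partial_s^2(K*F)$, which vanishes outside the muscle. Thus two different activities produce the same measurement.

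### 5.3. Twisted Fibers.

Let $u_\omega$ rotate the cross-section at height $s$ by the angle $\omega s$, so that the fibers are helices. With the polar angle $\vartheta$ of $a$, we have

$$\partial_s(v\circ u_\omega)=(\partial_sv+\omega\,\partial_\vartheta v)\circ u_\omega.$$

If the activity depends on $a$ only through $|a|$, the angular term integrates to zero in (2.2), and the remaining term does not depend on $\omega$. Straight and twisted fibers then generate the same source.

## 6. Conclusion.

For known fibers with abrupt ends and a known conductivity, both analytic near the tendons, one complete surface recording determines the drive, the sharp innervation zone, and the local velocity distribution of a whole muscle. For interleaved populations with independent drives, we found the largest number that can always be separated under the assumptions of Theorem 4.2. In both proofs, the information comes from the places where action potentials are generated or extinguished.

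Several questions remain. We have proved no stability estimate, and the use of unique continuation suggests severe ill-conditioning. We do not know whether the velocities are determined for every smooth conductivity. Fiber ends that taper gradually, as in [8], and recordings that stop during the contraction are not covered.
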